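# Box dimension estimation of Hölder random fields via wavelet shrinkage: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

Taheriyoun and Wang (2017) state that a statistic built from soft-thresholded wavelet coefficients consistently estimates the upper box dimension of any continuous surface observed with noise on a lattice. We show that this is false, for their statistic and for every other one. We then give a short, self-contained proof of a corrected theorem. The properly scaled statistic is consistent if the path is Hölder continuous, its box dimension exists, and the resolution is balanced between the axes and does not grow too fast. For balanced resolutions, continuity alone prevents asymptotic overestimation. The proof rests on two inequalities between thresholded coefficients and oscillations, and does not use a wavelet formula for the box dimension.

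AMS subject classifications: Primary 62G05, 60G60; secondary 28A80, 42C40.

Keywords and phrases: Box dimension, Hölder continuity, Index-β Gaussian field, Soft thresholding, Wavelet leader.

## 1. INTRODUCTION

### 1.1 General aspect

The number of small boxes needed to cover a continuous surface is determined by its oscillations over small cubes. Wavelet coefficients also measure local variation, and noise can be removed from them by thresholding [6]. This suggests estimating the box dimension of a noisy surface from its thresholded coefficients.

Deliu and Jawerth [4] proposed a link between box dimension and wavelet expansions, to which Kamont and Wolnik [11] gave a counterexample. Jaffard [10] obtained a formula for the upper box dimension from local suprema of coefficients, now called wavelet leaders; see [1] for a survey. On the statistical side, Wang [15] applied wavelet shrinkage to fractal functions of one variable. Taheriyoun and Wang [14] combined shrinkage with Jaffard's formula in several variables, and theirs is the closest work to ours. For noiseless data in one variable, Han and Schied [9] study pathwise estimation of a different roughness index.

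### 1.2 The consistency problem

Let $x$ be a path of a continuous random field $X$ on $[0,1]^N$, and let $G_x$ be its graph. The data are

$$
y(\mathbf l/\mathbf n)=x(\mathbf l/\mathbf n)+\varepsilon(\mathbf l/\mathbf n),\qquad \mathbf l/\mathbf n=(l_1/n_1,\dots,l_N/n_N). \tag{1}
$$

Each $n_a$ is a power of two. The errors are independent $N(0,\sigma^2)$ variables, independent of $X$, with $\sigma>0$ known. Theorem 3.1 of [14] asserts that, for continuous paths, a statistic $T$ computed at resolution $\mathbf j_{\mathbf n}$ satisfies

$$
T(y;\mathbf j_{\mathbf n})\xrightarrow{p}\overline{\dim}_{\mathrm B}G_X\qquad\text{as }\mathbf j_{\mathbf n}\to\infty. \tag{2}
$$

**We do not prove (2) in this generality, because it is false.** Proposition 3.2 refutes it for every function of the data, so no reinterpretation of $T$ can restore it. In the argument of [14], display (14) treats an upper limit as a limit and leaves the resolution unrelated to the sample size.

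Our Theorem 3.1 is a corrected statement, for every $N$ and with unequal $n_a$ allowed. The argument of [14] passes from empirical coefficients to exact ones, expands logarithms, and then invokes Jaffard's formula for the geometry. We compare the thresholded coefficients directly with the oscillations of the path. Two inequalities, (14) and (16) below, account for the geometry, the noise, the sampling and the boundary together.

Several ingredients are borrowed. Leaders, and the separation of coarse and fine levels when bounding an oscillation, come from Jaffard [10]. Working on one event where the threshold dominates all the noise is the method of Donoho [5]. The maximal function in the proof is of the type introduced by Peetre [13].

Section 2 fixes notation. Section 3 states the theorem, examines its assumptions and applies it to Gaussian fields. Section 4 is a brief discussion, and the proof is in Appendix A.

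## 2. PRELIMINARIES

Write $|\cdot|$ for the maximum norm, $n_*=\prod_a n_a$ and $2^J=\min_a n_a$. Limits are taken along a fixed sequence of lattices with $J\to\infty$. We restrict the path and the data to $\mathbf I=[0,1)^N$ and extend them periodically. The extended path may jump across the boundary of $\mathbf I$.

The dyadic cubes of level $i$ are $Q_{i,\mathbf k}=2^{-i}(\mathbf k+\mathbf I)$, $\mathbf k\in\mathbb Z^N$. Let $\mathcal Q_i$ be the set of those inside $\mathbf I$. With $\operatorname{osc}(f;Q)=\sup_Qf-\inf_Qf$, put

$$
\|f\|_j=2^{-Nj}\sum_{Q\in\mathcal Q_j}\sup_Q|f|,\qquad
V_j(f)=2^{-Nj}\sum_{Q\in\mathcal Q_j}\operatorname{osc}(f;Q). \tag{3}
$$

Both are seminorms, and $\|f\|_j$ is nonincreasing in $j$. Also

$$
V_j(f)\le2\|f\|_j,\qquad\text{and}\qquad V_j(f)\le N2^{-j}\|\nabla f\|_j\ \text{ for } f\in C^1. \tag{4}
$$

Set $v_j=2^{-j}+V_j(x)$. For $Q\in\mathcal Q_j$ the image $x(Q)$ is an interval. Hence the number of mesh cubes of side $2^{-j}$ met by the graph above $Q$ is comparable to $1+2^j\operatorname{osc}(x;Q)$, and the total is comparable to $2^{(N+1)j}v_j$. This familiar count [8, Chapter 11] gives

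$$
H:=N+1-\overline{\dim}_{\mathrm B}G_x=\liminf_{j\to\infty}\frac{-\log_2v_j}{j}. \tag{5}
$$

The box dimension exists exactly when the lower limit in (5) is a limit. Always $H\le1$, and $H\ge\alpha$ if $x$ is Hölder continuous of order $\alpha\in(0,1]$ on $[0,1]^N$.

Take a real orthonormal tensor-product wavelet basis with scaling function $\Phi$, and collect its $2^N-1$ wavelets in a vector $\Psi$. We assume that $\Phi$ and $\Psi$ are $C^1$, and that they and their gradients decay faster than any power. This covers Meyer wavelets and the Daubechies wavelet with three vanishing moments used in [14]. For bounded periodic $f$ and $Q=Q_{i,\mathbf k}$, define

$$
c_Q(f)=2^{Ni}\int_{\mathbb R^N} f(\mathbf s)\Psi(2^i\mathbf s-\mathbf k)\,d\mathbf s,\qquad
P_mf(\mathbf t)=\int_{\mathbb R^N}K_m(\mathbf t,\mathbf s)f(\mathbf s)\,d\mathbf s,
$$

where $K_m(\mathbf t,\mathbf s)=2^{Nm}\sum_{\mathbf k}\Phi(2^m\mathbf t-\mathbf k)\Phi(2^m\mathbf s-\mathbf k)$.

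We use the following textbook facts [3, 12]. First, $\sum_{\mathbf k}\Phi(\mathbf t-\mathbf k)=\int\Phi=1$ and $\int\Psi=0$. Second, periodization preserves orthonormality. In particular, each coordinate of $2^{-Ni/2}c_Q(f)$ is the inner product of $f$ with a unit vector of $L^2(\mathbf I)$. Third,

$$
P_mf(\mathbf t)=\int_{\mathbf I}f+\sum_{0\le i<m}\ \sum_{\mathbf k\in\mathbb Z^N}c_{Q_{i,\mathbf k}}(f)\cdot\Psi(2^i\mathbf t-\mathbf k). \tag{6}
$$

## 3. FRACTAL DIMENSION ESTIMATION

### 3.1 Consistent estimation

With $\circ$ denoting the coordinatewise product, let

$$
Sy(\mathbf t)=\sum_{\mathbf l\in\mathbb Z^N}y(\mathbf l/\mathbf n)\,\Phi(\mathbf n\circ\mathbf t-\mathbf l).
$$

The empirical coefficient of a cube $Q$ of level $i<J$ is $w'_Q=2^{-Ni/2}c_Q(Sy)$. For equal $n_a$, this is the usual periodic discrete wavelet transform of $y/\sqrt{n_*}$. Threshold each coordinate and rescale:

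$$
\hat c_Q=2^{Ni/2}\eta_S(w'_Q),\qquad \eta_S(w)=\operatorname{sgn}(w)(|w|-\lambda)_+,\qquad \lambda=\sigma\sqrt{\frac{2\log n_*}{n_*}}.
$$

The leader $d_R$ of a box $R$ is the maximum of $|\hat c_Q|$ over dyadic cubes $Q\subset R$ of level less than $J$.

A resolution $\mathbf j=(j_1,\dots,j_N)$ partitions $\mathbf I$ into boxes $R$ with sides $2^{-j_1},\dots,2^{-j_N}$. Let $j^-$, $\bar j$ and $j^+$ be the minimum, mean and maximum of the $j_a$. With $\log_20=-\infty$, the estimator is

$$
T(y;\mathbf j)=\max\Big\{N,\ 1+\frac{\log_2\sum_Rd_R}{\bar j}\Big\}. \tag{7}
$$

This is the statistic of [14] with the adjustments listed in Section 3.2. We call a nonrandom sequence $\mathbf j=\mathbf j_{\mathbf n}$ *balanced* if

$$
j^-\to\infty,\qquad j^+/j^-\to1,\qquad j^+<J. \tag{8}
$$

**Theorem 3.1.** *In model (1), fix a continuous path $x$ and let $D=\overline{\dim}_{\mathrm B}G_x$.*

*(i) For balanced resolutions, $P\{T(y;\mathbf j)>D+\delta\}\to0$ for every $\delta>0$.*

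*(ii) Suppose that $x$ is Hölder continuous of order $\alpha\in(0,1]$ and that its box dimension exists. Then $T(y;\mathbf j)\xrightarrow{p}D$ for all balanced resolutions with*

$$
\limsup\frac{j^+}{J}<\frac{\alpha}{N+1-D}\cdot\frac{N}{N+2\alpha}. \tag{9}
$$

*(iii) If $x$ is Hölder continuous, whether or not its box dimension exists, then $T(y;\mathbf j)\xrightarrow{p}D$ for some balanced sequence of resolutions depending on $x$.*

Appendix A contains the proof.

Condition (9) holds whenever $j^+=o(J)$, so neither $\alpha$ nor $D$ has to be known. Suppose that almost every path of $X$ is Hölder continuous of some order and has a box dimension. For balanced resolutions with $j^+=o(J)$, conditioning on $X$ and dominated convergence give

$$
T(y;\mathbf j)\xrightarrow{p}\dim_{\mathrm B}G_X .
$$

### 3.2 Diagnosis of the assumptions

Neither assumption on the path in part (ii) can be deleted, whatever estimator is used.

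**Proposition 3.2.** *Let $T_{\mathbf n}$ be any statistics in model (1) such that $T_{\mathbf n}\xrightarrow{p}N$ for every Lipschitz path. Then $T_{\mathbf n}\xrightarrow{p}N$ along a subsequence*

*(a) for some continuous path whose box dimension exists and equals $N+1$;*

*(b) for some $\alpha$-Hölder path with upper box dimension $N+1-\alpha$, for any given $\alpha\in(0,1)$.*

A Lipschitz graph has dimension $N$, and a fixed function is a special case of a random field. Each of (a) and (b) therefore disproves (2).

*Proof.* Let $\tau(s)$ be the distance from $s$ to $\mathbb Z$, and put

$$
x(\mathbf t)=\sum_{r\ge1}a_r\,\tau(2^{i_r}t_1),\qquad 1=i_1<i_2<\cdots, \tag{10}
$$

with $a_r=r^{-2}$ for (a) and $a_r=2^{-\alpha i_r}$ for (b). The series converges uniformly.

Suppose that $i_1,\dots,i_r$ have been chosen. The $r$th partial sum is Lipschitz. So there is a lattice $\mathbf n$, later than those already selected, on which $P\{|T_{\mathbf n}-N|>1/r\}<1/r$ when this sum is the path. Choose $i_{r+1}>i_r$ with $2^{i_{r+1}}\ge n_1$. All later terms vanish on this lattice, so the same bound holds for $x$. Thus $T_{\mathbf n}\xrightarrow{p}N$ along the selected lattices.

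On a dyadic interval of length $2^{-i_r}$, the terms before the $r$th are affine. Those after it vanish at the endpoints and the midpoint. The value of $x$ at the midpoint therefore exceeds the mean of its endpoint values by $a_r/2$. It follows that $v_j\ge a_r/2$ for all $j\le i_r$.

In case (a), $i_j\ge j$ gives $v_j\ge1/(2j^2)$, so the box dimension is $N+1$. In case (b), $v_{i_r}\ge2^{-\alpha i_r}/2$ gives $H\le\alpha$. Moreover

$$
|x(\mathbf t)-x(\mathbf s)|\le\sum_{i\ge1}2^{-\alpha i}\min\{1,2^i|\mathbf t-\mathbf s|\}\le C|\mathbf t-\mathbf s|^\alpha,
$$

so $x$ is $\alpha$-Hölder and $H=\alpha$. ∎

The functions (10) belong to the classical Takagi class. Similar ones appear in [9, Examples 2.9 and 6.3], where the lacunary construction is credited to Faber. Hiding later terms from earlier observations is a standard diagonal argument; a recent instance is [7, Appendix B.7].

The conditions on the resolution cannot be deleted either. Take (10) with $i_r=r$ and $a_r=2^{-\alpha r}$, $0<\alpha<1$. This path is periodic and $\alpha$-Hölder, with box dimension $N+1-\alpha$. By (13) below, $|c_Q(Sx)|\le C2^{-\alpha i}$ at level $i$.

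- On the event $E$ of Appendix A, $d_R\le C2^{-\alpha j^+}$, so $T\le\max\{N,\,N+1-\alpha j^+/\bar j+o(1)\}$. Consistency thus forces $j^+/\bar j\to1$, which is equivalent to $j^+/j^-\to1$.
- Suppose that the $n_a$ are equal and $\liminf j^+/J>N/(N+2\alpha)$. Every $w'_Q$ entering (7) then has mean $O(n_*^{-1/2-\gamma})$ for some $\gamma>0$. The Gaussian union bound of Appendix A shows that all of them are thresholded to zero, and so $T=N$, with probability tending to one. For this path the constant in (9) is therefore sharp.

Finally, (7) differs from display (10) of [14] in four respects.

- The soft threshold includes the positive part, and $\lambda$ is scaled to the noise level $\sigma/\sqrt{n_*}$ of $w'_Q$.
- The factor $2^{Ni/2}$ puts the coefficients on the scale of oscillations, as is usual for leaders [1].
- The denominator is $\bar j$, which agrees with the equal-resolution formula of [14]. In case (ii) with $D>N$, dividing by $\sum_aj_a$ would give the untruncated limit $1+(D-1)/N$, which is wrong for $N\ge2$.
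- The maximum with $N$ is needed already for $x=0$. In case (ii) with $D>N$ it can be omitted.

### 3.3 Properties for the index-β family

Let $X$ be a centered continuous Gaussian field with stationary increments such that

$$
\frac{\log E[X(\mathbf t)-X(\mathbf 0)]^2}{\log|\mathbf t|}\to2\beta\in(0,2)\qquad\text{as }\mathbf t\to\mathbf 0.
$$

Almost surely, its paths are Hölder continuous of every order $\alpha<\beta$, and its graph has Hausdorff dimension $N+1-\beta$ [2, Chapter 8]. The Hausdorff dimension is at most the lower box dimension, and (5) bounds the upper one by $N+1-\alpha$. So the box dimension exists and equals $N+1-\beta$. Taking $\alpha$ close to $\beta$ in Theorem 3.1(ii), we obtain, for balanced resolutions,

$$
T(y;\mathbf j)\xrightarrow{p}N+1-\beta\qquad\text{whenever}\qquad\limsup\frac{j^+}{J}<\frac{N}{N+2\beta}.
$$

## 4. DISCUSSION

The two directions of consistency behave differently. With high probability, soft thresholding enlarges no coefficient of the sampled path, so continuity suffices to prevent overestimation. Underestimation occurs when roughness lies between the nodes or below the noise level. The additional assumptions of Theorem 3.1(ii) exclude this.

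The step that produces a limit, rather than an upper limit, is to compare the leaders at level $j$ with the oscillation at a slightly finer level $q\approx(1+\delta)j$. If the box dimension exceeds $N$, the wavelets of levels below $j$ are too smooth to account for that oscillation. The leaders at level $j$ must therefore account for it.

## APPENDIX A. PROOF OF THEOREM 3.1

Constants $C$ depend only on $N$, $\sigma$, the wavelets, $x$ and $\alpha$. Write $c_Q=c_Q(Sx)$, and let $A_j=2^{-Nj}\sum_{Q\in\mathcal Q_j}d_Q$ be the mean leader at level $j<J$.

**The noise.** By orthonormality, $\int_{\mathbf I}(S\varepsilon)^2=n_*^{-1}\sum_{\mathbf l/\mathbf n\in\mathbf I}\varepsilon(\mathbf l/\mathbf n)^2$. Hence each coordinate of $w'_Q-2^{-Ni/2}c_Q$ is centered Gaussian with variance at most $\sigma^2/n_*$. Up to periodicity, there are fewer than $n_*$ such coordinates. Let $E$ be the event that none exceeds $\lambda$ in absolute value. The Gaussian tail bound and a union bound give $P(E^c)\le(\pi\log n_*)^{-1/2}\to0$. On $E$, every $Q$ of level $i<J$ satisfies

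$$
|\hat c_Q|\le|c_Q|,\qquad|\hat c_Q-c_Q|\le2\lambda\,2^{Ni/2}. \tag{11}
$$

From now on we work on $E$, and all bounds are nonrandom.

**The upper inequality.** Let $p=N+2$ and

$$
\Omega_i(\mathbf t)=\sup_{\mathbf s\in\mathbb R^N}\frac{|x(\mathbf s)-x(\mathbf t)|}{(1+2^i|\mathbf s-\mathbf t|)^{p}},
$$

which is nonincreasing in $i$. We claim that

$$
\|\Omega_j\|_j\le Cv_j,\qquad\text{and}\qquad\|\Omega_i\|_j\le C(2^{-\alpha i}+2^{-j})\ \text{ for } i\ge j \text{ if $x$ is $\alpha$-Hölder}. \tag{12}
$$

Indeed, $\Omega_i\le\sum_{r\ge1}r^{-p}\omega_{i,r}$, where $\omega_{i,r}(\mathbf t)=\sup\{|x(\mathbf s)-x(\mathbf t)|:|\mathbf s-\mathbf t|\le r2^{-i}\}$. Surround each $Q\in\mathcal Q_j$ by the concentric block of $(2r+1)^N$ cubes of level $j$. A proportion at most $2Nr2^{-j}$ of these blocks leave $\mathbf I$, and for them we use $\omega_{i,r}\le2\sup|x|$. On any other block $x$ is continuous, so its oscillation is at most the sum of its oscillations on the constituent cubes. Thus

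$$
\|\omega_{j,r}\|_j\le(2r+1)^NV_j(x)+Cr2^{-j}.
$$

In the Hölder case the same division gives $\|\omega_{i,r}\|_j\le Cr(2^{-\alpha i}+2^{-j})$. Summing over $r$ proves (12).

For $i\le J$ we have $1+2^i|\mathbf l/\mathbf n-\mathbf t|\le(1+2^i|\mathbf s-\mathbf t|)(1+|\mathbf n\circ\mathbf s-\mathbf l|)$. Since the translates of $\Phi$ sum to one and decay rapidly,

$$
|Sx(\mathbf s)-x(\mathbf t)|\le C\,\Omega_i(\mathbf t)\,(1+2^i|\mathbf s-\mathbf t|)^p .
$$

Integrate $Sx(\mathbf s)-x(\mathbf t)$ against $2^{Ni}\Psi(2^i\mathbf s-\mathbf k)$, which has integral zero, taking $\mathbf t=2^{-i}\mathbf k$. Then integrate it against $K_i(\mathbf t,\mathbf s)$, which has integral one. Both kernels are bounded by $C2^{Ni}(1+2^i|\mathbf s-\mathbf t|)^{-p-N-1}$, so

$$
|c_{Q_{i,\mathbf k}}|\le C\,\Omega_i(2^{-i}\mathbf k),\qquad|P_iSx-x|\le C\,\Omega_i. \tag{13}
$$

By (11) and (13), $d_Q\le C\sup_Q\Omega_j$ for $Q\in\mathcal Q_j$. Hence (12) gives

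$$
A_j\le Cv_j. \tag{14}
$$

**The lower inequality.** Let $g_i(\mathbf t)=\sum_{\mathbf k}\hat c_{Q_{i,\mathbf k}}\cdot\Psi(2^i\mathbf t-\mathbf k)$, and let $j\le i<J$. If $\mathbf t\in Q\in\mathcal Q_j$ and $Q_{i,\mathbf k}\subset Q+2^{-j}\mathbf h$ with $\mathbf h\in\mathbb Z^N$, then $|2^i\mathbf t-\mathbf k|\ge|\mathbf h|-1$. Grouping the terms by $\mathbf h$ and using the decay of $\Psi$ and $\nabla\Psi$, we get

$$
\sup_Q|g_i|+2^{-i}\sup_Q|\nabla g_i|\le C\sum_{\mathbf h}(1+|\mathbf h|)^{-N-1}d_{Q+2^{-j}\mathbf h}.
$$

By periodicity, averaging over $Q$ gives

$$
\|g_i\|_j+2^{-i}\|\nabla g_i\|_j\le CA_j\qquad(j\le i<J). \tag{15}
$$

Now let $x$ be $\alpha$-Hölder and $1\le j\le q\le m<J$. By (6), (11) and (13),

$$
\Big|x-\int_{\mathbf I}Sx-\sum_{i<m}g_i\Big|\le C(\Omega_m+\lambda2^{Nm/2}).
$$

Therefore, by (4) and (12),

$$
v_q\le\sum_{i<m}V_q(g_i)+C(2^{-q}+2^{-\alpha m}+\lambda2^{Nm/2}).
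$$

For $i\ge j$, (4) and (15) give $V_q(g_i)\le2\|g_i\|_j\le CA_j$. For $i<j$, we apply (15) and (14) at level $i$ to get $V_q(g_i)\le N2^{-q}\|\nabla g_i\|_i\le C2^{i-q}v_i$. Since $v_0\ge1$, we conclude that

$$
v_q\le C\Big(mA_j+\sum_{0\le i<j}2^{i-q}v_i+2^{-\alpha m}+\lambda2^{Nm/2}\Big). \tag{16}
$$

**The exponents.** Leaders increase with the box, so the mean of the $d_R$ in (7) lies between $A_{j^+}$ and $A_{j^-}$. There are $2^{N\bar j}$ boxes, and hence

$$
N+1+\frac{\log_2A_{j^+}}{\bar j}\ \le\ T\ \le\ \max\Big\{N,\ N+1+\frac{\log_2A_{j^-}}{\bar j}\Big\}. \tag{17}
$$

By (5), $v_j\le2^{-(H-o(1))j}$. Together with (8), (14) and (17), this gives $T\le D+o(1)$ and proves (i). If $H=1$, then $D=N\le T$, so (ii) and (iii) follow as well.

Assume then that $\alpha\le H<1$, and fix $\delta>0$. Suppose that $j$ and $q$ tend to infinity with

$$
\frac qj\to1+\delta,\qquad v_q=2^{-(H+o(1))q},\qquad\limsup\frac{(H+\delta)j}{\alpha J}<\frac N{N+2\alpha}. \tag{18}
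$$

Put $m=\lceil(H+\delta)j/\alpha\rceil$. Since $(H+\delta)/\alpha>1+\delta$, eventually $j\le q\le m<J$. Since $\lambda\le C\sqrt J\,2^{-NJ/2}$, the last condition in (18) also gives, eventually,

$$
\lambda2^{Nm/2}\le2^{-\alpha m}\le2^{-(H+\delta)j}.
$$

By (5),

$$
\sum_{i<j}2^{i-q}v_i\le2^{-q+(1-H+o(1))j}=2^{-(H+\delta+o(1))j}.
$$

On the other hand, $v_q=2^{-(H+H\delta+o(1))j}$ and $H\delta<\delta$. So the last three terms of (16) are $o(v_q)$. As $m=O(j)$, eventually

$$
A_j\ge\frac{v_q}{2Cm}\ge2^{-(H+\delta)j}. \tag{19}
$$

For (ii), take $j=j^+$ and $q=\lceil(1+\delta)j\rceil$. The existence of the box dimension and (9) give (18) for every small $\delta$. Then (17) and (19) give $T\ge D-\delta-o(1)$, which with (i) proves (ii).

For (iii), choose an infinite set of levels along which the lower limit in (5) is attained. Let $q$ be its largest member below $\sqrt J$, and take $\mathbf j=(j,\dots,j)$ with $j=\lfloor q/(1+\delta)\rfloor$. Again (18) holds, so $T\ge D-\delta$ on $E$ once $J$ exceeds a nonrandom bound depending on $\delta$. Letting $\delta$ decrease to zero sufficiently slowly and using (i) proves (iii). ∎
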